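# On the Unavoidable Bias of DOP Estimators: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator is *unbiased* if, averaged over all samples, it returns the distribution that produced them. It *generalizes* if it gives probability to events missing from its sample.

In Data-Oriented Parsing (DOP) the two properties conflict. Prescher, Scha, Sima'an and Zollmann (2004) proved that an unbiased DOP estimator must put all its mass on the training trees.

This note gives a direct, self-contained proof of their theorem. It keeps their test distribution and replaces their estimation-theoretic argument by one inequality: a sum of non-negative terms is at least as large as any one of them. The inequality also bounds the bias from below, identifies the test distributions that work for all estimators, and reveals bias even when every fragment weight is positive.

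## 1 Introduction

A treebank grammar is useful because it can analyze sentences that its treebank does not contain. DOP (Scha 1990, Bod 1995) builds such analyses by recombining fragments of the training trees. The fragments may have any size, so the training trees are themselves rules of the grammar. A DOP grammar can therefore also act as a mere list of its training data, and this restricts what its estimators can achieve.

**Background.** Johnson (2002) showed that the DOP1 estimator is biased and inconsistent. Bonnema, Buying and Scha (1999) gave an example in which Maximum Likelihood leaves no probability for unseen trees. The main theorem of Prescher et al. (2004, Theorem 8) says that every unbiased estimator has this defect. Their proof combines two auxiliary results: the DOP model contains the relative frequencies of the treebank (their Theorem 4), and a general criterion for bias (their Theorem 7).

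Theirs is the simplest earlier proof that I know. Zollmann (2004) and Zollmann and Sima'an (2005) go on to construct a consistent estimator. As I recall, they justify its bias by the same argument, but I have not checked this against their texts.

The principle used below is classical: a non-negative random variable with mean zero vanishes almost surely. Related obstructions to unbiased estimation within a prescribed range are studied by Hoeffding (1984) and by Somekh-Baruch, Leshem and Saligrama (2018). I claim neither the principle nor the test distribution as new. The contribution is the shorter proof and what can be read off from it.

**Preview.** Sections 2 and 3 contain only definitions. Section 4 gives the whole proof and compares it with the original. Section 5 adds three complements, on which the proof does not depend.

## 2 The DOP Model

Fix a treebank $\mathrm{TB}=\langle x_1,\dots,x_n\rangle$, with $n\ge 1$, of full parse trees that share the root label $S$. Repetitions are allowed, and $S$ may also label inner nodes. Write $T=\{x_1,\dots,x_n\}$.

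A *fragment* is a connected part of a treebank tree made up of one or more whole productions. In particular, each $x_i$ is a fragment. There are finitely many fragments.

A *derivation* starts with a fragment rooted in $S$. It repeatedly replaces the leftmost nonterminal leaf by a fragment with that root label, and ends when no nonterminal leaf remains. Let $\mathcal X$ be the countable set of derivable trees. Probabilities are assigned in three stages.

**Fragments:** A *weighting* $\pi$ gives, for each nonterminal $A$, a probability distribution on the fragments rooted in $A$.

**Derivations:** The derivation $t_1\circ\dots\circ t_k$ has probability $\pi(t_1)\cdots\pi(t_k)$.

**Trees:** The value $p(x)$ is the total probability of the derivations of $x$.

The model $\mathcal M_{\mathrm{DOP}}$ consists of all probability distributions $p$ on $\mathcal X$ induced by a weighting in this way. Its members are called *instances*.

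## 3 Notions from Estimation Theory

### Corpora and Estimators

Let $\mathcal C_n=\mathcal X^n$ be the set of corpora of size $n$. Under an instance $p$, a corpus $f=\langle f_1,\dots,f_n\rangle$ has probability $L_p(f)=\prod_i p(f_i)$. An *estimator* is a function $\mathrm{est}_n:\mathcal C_n\to\mathcal M_{\mathrm{DOP}}$. Its *expectation* at a tree $y$ is

$$E_p(\mathrm{est}_n)(y)=\sum_{f\in\mathcal C_n}L_p(f)\,\mathrm{est}_n(f)(y).$$

### Bias and Overfitting

The estimator is *biased for* $p$ if $E_p(\mathrm{est}_n)(y)\ne p(y)$ for some $y$. It *completely overfits* the treebank if $\mathrm{est}_n(\mathrm{TB})(y)=0$ for all $y\notin T$. These are the definitions of Prescher et al. (2004).

## 4 Bias and DOP

The idea is to resample the treebank, as in the bootstrap (Efron 1979). An unseen tree is never drawn. But the treebank itself is sometimes drawn again, and a generalizing estimator then predicts an unseen tree.

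**Theorem 1 (Prescher et al. 2004, Theorem 8)** *Let $\mathcal M_{\mathrm{DOP}}$ be read off from a treebank $\mathrm{TB}\in\mathcal C_n$ whose trees share their root label. If an estimator $\mathrm{est}_n:\mathcal C_n\to\mathcal M_{\mathrm{DOP}}$ does not completely overfit $\mathrm{TB}$, then it is biased for some $p\in\mathcal M_{\mathrm{DOP}}$.*

**Proof:** Give each $x_i$ weight $1/n$, adding up over repetitions. Give the other fragments rooted in $S$ weight zero, and use uniform weights for the other labels. A derivation of positive probability starts with some $x_i$ and ends there, since $x_i$ has no nonterminal leaf. So this weighting induces the instance $p$ that draws a uniformly random entry of $\mathrm{TB}$.

Choose $y\notin T$ with $\mathrm{est}_n(\mathrm{TB})(y)>0$. Keeping only the term $f=\mathrm{TB}$ of the expectation gives

$$E_p(\mathrm{est}_n)(y)\;\ge\;L_p(\mathrm{TB})\,\mathrm{est}_n(\mathrm{TB})(y)\;>\;0\;=\;p(y). \tag{1}$$

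**q.e.d.**

The instance $p$ is the relative-frequency distribution of the treebank, written $\tilde p$ from now on. The first paragraph of the proof is the construction of Prescher et al., verified here in full.

The simplification lies in the second paragraph. The original argument assumes unbiasedness, sums the resulting identity over the support of $p$, and exchanges the two summations. It then uses the normalization of both $L_p$ and the estimates to show that every estimate from a possible corpus has mass one on that support. Finally, it passes to the complement to reach a contradiction. Line (1) replaces all of these steps by evaluating the expectation at one tree.

Line (1) also says more. The bias at every unseen tree $y$ is upward, and is at least $n^{-n}\,\mathrm{est}_n(\mathrm{TB})(y)$. Moreover, the only property of the estimates it uses is non-negativity. It therefore applies unchanged to estimators that read a new grammar off each corpus, and to unnormalized scores.

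## 5 How Far the Argument Reaches

One might hope to shorten the proof further with a simpler test distribution, such as a point mass. The next theorem shows that, if one instance is to serve for all estimators, its support is forced.

**Theorem 2** *Suppose that some $q\in\mathcal M_{\mathrm{DOP}}$ gives positive probability to a tree outside $T$, and let $p\in\mathcal M_{\mathrm{DOP}}$. Then the following are equivalent:*

*(a) Every estimator that does not completely overfit $\mathrm{TB}$ is biased for $p$.*

*(b) The support of $p$ is exactly $T$.*

**Proof:** Under (b), we have $L_p(\mathrm{TB})>0$ and $p(y)=0$ for $y\notin T$, so (1) gives (a).

Now suppose that (b) fails. If $p$ is positive somewhere outside $T$, take the estimator that always returns $p$. Otherwise some $p(x_i)$ is zero, so that $L_p(\mathrm{TB})=0$. In that case take the estimator that returns $q$ on $\mathrm{TB}$ and $p$ on all other corpora. Either estimator has expectation $p$ and does not completely overfit $\mathrm{TB}$. **q.e.d.**

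If the instance may depend on the estimator, zero probabilities can be avoided altogether. The bias criterion of Prescher et al. requires a tree of probability zero, but the first inequality in (1) does not. The approximation of a boundary point used below is in the spirit of Somekh-Baruch et al. (2018, Theorem 2).

**Theorem 3** *Every estimator that does not completely overfit $\mathrm{TB}$ is biased for some instance induced by strictly positive fragment weights.*

**Proof:** Let $\pi_0$ weight the fragments rooted in $S$ as in Theorem 1. For each other label $A$, let it give weight one to the entire subtree below some treebank node labeled $A$. Thus $\pi_0$ uses only fragments without nonterminal leaves.

Let $u$ be the weighting that is uniform for each label, and let $K\ge1$ bound the number of nonterminal leaves of a fragment. For $0<\epsilon<1/K$, the weighting $\pi_\epsilon=(1-\epsilon)\pi_0+\epsilon u$ is strictly positive.

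To see that it induces a probability distribution, use the standard branching argument. Grow a tree from $S$ in rounds, expanding all nonterminal leaves independently according to $\pi_\epsilon$. Each expansion creates at most $\epsilon K$ nonterminal leaves on average. So the probability that any remain after $k$ rounds is at most $(\epsilon K)^k$, which tends to zero. The terminating runs correspond one-to-one to derivations, with the same probabilities. Hence $\pi_\epsilon$ induces an instance $p_\epsilon$.

The one-step derivations give $p_\epsilon\ge(1-\epsilon)\tilde p$. Therefore $L_{p_\epsilon}(\mathrm{TB})\ge((1-\epsilon)/n)^n$, and $p_\epsilon(y)\le\epsilon$ for $y\notin T$. With $y$ as in Theorem 1, keeping the term $f=\mathrm{TB}$ yields

$$E_{p_\epsilon}(\mathrm{est}_n)(y)-p_\epsilon(y)\;\ge\;\Big(\frac{1-\epsilon}{n}\Big)^{n}\,\mathrm{est}_n(\mathrm{TB})(y)-\epsilon .$$

The right-hand side is positive for all sufficiently small $\epsilon$. **q.e.d.**

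Prescher et al. also show, by way of relative entropy, that Maximum Likelihood completely overfits (the DOP part of their Theorems 5 and 6). For completeness, here is the standard argument from the inequality of arithmetic and geometric means.

**Theorem 4** *The instance $\tilde p$ is the unique maximizer of $L_p(\mathrm{TB})$ over $\mathcal M_{\mathrm{DOP}}$. In particular, Maximum Likelihood completely overfits $\mathrm{TB}$.*

**Proof:** The proof of Theorem 1 shows that $\tilde p$ is an instance. Each $x\in T$ occurs $n\tilde p(x)$ times in $\mathrm{TB}$, so every instance $p$ satisfies

$$\frac{L_p(\mathrm{TB})}{L_{\tilde p}(\mathrm{TB})}=\prod_{i=1}^n\frac{p(x_i)}{\tilde p(x_i)}\le\Big(\frac1n\sum_{i=1}^n\frac{p(x_i)}{\tilde p(x_i)}\Big)^{n}=\Big(\sum_{x\in T}p(x)\Big)^{n}\le1 .$$

Equality throughout requires the ratios to be equal and to have mean one, which forces $p=\tilde p$. **q.e.d.**

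## 6 Conclusion

Two observations suffice to show that a generalizing DOP estimator is biased. The grammar can resample its own treebank, and the resample can be that treebank again. The resulting term of the expectation proves the theorem of Prescher et al. under its original hypotheses, and it continues to reveal the bias when all fragment weights are positive. These results concern a fixed sample size and place no obstacle in the way of consistency.
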